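# Randomized Quasi-Polynomial ω-Regular Verification of Gaussian Systems with a Contracting Core and Few Feedback Channels, up to a Sharp Curvature Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval-valued Markov Chains (IMCs) bound the probability that a stochastic system satisfies an ω-regular property, but IMCs built on a grid grow exponentially with the state dimension. We show that this growth can be avoided for a class of nonlinear systems that includes bistable monotone networks. The update map is a Euclidean contraction with factor $\lambda$ and curvature $K$, plus a feedback of bounded Lipschitz constant acting through a fixed number of linear outputs. The disturbance is Gaussian, truncated to a rectangular domain, and labels are constant on convex polytopes. Suppose that $K<(1-\lambda)^2$ and that the update map stays a sufficiently large constant number of standard deviations inside the domain. Then a randomized algorithm builds, for a given initial state, an IMC whose satisfaction bounds agree to relative error $\varepsilon$. It runs in time $N^{O(\log N)}$, where $N$ bounds the dimension, the input length including the Rabin automaton, $1/\varepsilon$, and the ratio of the domain's diameter to the noise level. No bound on the horizon or the mixing time is needed. For $K>(1-\lambda)^2$, verification is NP-hard even for monotone contractions. Under the randomized Exponential Time Hypothesis, the exponent $\log N$ is optimal even for monotone linear systems.

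## I. Introduction

Finite abstractions are a standard tool for verifying continuous-state stochastic systems [2], [3]. Dutreix and Coogan [1] showed how to verify any ω-regular property on an *Interval-valued Markov Chain* (IMC) abstraction. They also attacked its cost in two ways. Mixed monotonicity makes each transition interval cheap to compute, and specification-guided refinement limits the number of cells. Neither comes with a subexponential bound on the size of the abstraction, and one cut along each of $n$ axes already gives $2^n$ cells. This leaves open which structure in the dynamics, if any, removes the state explosion.

Later work studies whether refinement converges [4], [5], or reduces the cost of an abstraction by factoring it [6], [7]. Supermartingale certificates avoid a grid, but a certificate must exist in the chosen template [8]. For linear systems over a bounded horizon, one can integrate directly over trajectories [9], [10]. Plain simulation does not settle unbounded-horizon properties efficiently, since the outcome may be decided by a race between exponentially rare events. We know of no earlier algorithm for ω-regular properties whose cost is subexponential in $n$ on a class of systems that includes multistable ones.

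Our starting point is the bistable switch studied in [1]. Its update map is a linear contraction plus one scalar nonlinearity. We consider this structure in any dimension: a contracting *core*, which may be nonlinear in every coordinate, closed by Lipschitz feedback through $d$ linear outputs. The closed loop need not contract. The disturbance is Gaussian, truncated to a rectangular domain, and the update map keeps a margin from the boundary. We grid only the $d$ outputs, and obtain all further precision by remembering the last few cells visited.

The first contribution is a randomized verification algorithm for these systems, with polytopic labels and a given initial state (Theorem 3). It requires the core's contraction factor $\lambda$ and curvature $K$ to satisfy $K<(1-\lambda)^2$, and the margin to exceed a constant depending on $\lambda$ and $K$. For fixed $d$, it achieves relative error $\varepsilon$ in time $N^{O(\log N)}$. Here $N$ bounds the dimension, the input length, $1/\varepsilon$, and the diameter of the domain in units of the noise level.

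The second contribution is the perturbation bound behind this algorithm (Theorem 2). It applies to IMCs whose multistep distributions are dominated by a multiple of one fixed distribution. It does not involve the number of IMC states, and the time needed to decide the property enters only through its logarithm.

The third contribution is a pair of matching lower bounds. Verification is NP-hard once $K>(1-\lambda)^2$ (Theorem 4), and time $N^{o(\log N)}$ is impossible under the randomized Exponential Time Hypothesis (Theorem 5). Both hold for monotone systems. Thus monotonicity, even combined with contraction, does not make verification tractable.

Several ingredients have precedents. Abstractions with memory were developed for stochastic systems by Banse et al. [11], who bound errors in total variation. We need relative errors, which remain meaningful for rare events. Decay of correlations under convexity or a spectral gap is well known for spin systems [15] and filters [16]. Entrywise perturbation bounds appear in [12]–[14], but the classical ones grow with the number of states, which is too large here. Lemma 3 adapts the squeezing argument for attractors [17].

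Section II collects known facts, and Section III states the problem. Sections IV and V construct and verify the abstraction. Section VI gives the lower bounds, Section VII treats an example, and Section VIII concludes. Proofs not given in the text are in the appendices.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Logarithms are natural. A map is *monotone* if it preserves the elementwise order.

A *Deterministic Rabin Automaton* (DRA) $\mathcal A=(S,\Sigma,\delta,s_0,Acc)$ accepts an infinite word if, for some pair in $Acc\subseteq 2^S\times2^S$, its run visits the first set finitely often and the second infinitely often. The ω-regular properties are those accepted by DRAs [18].

An IMC has a finite set $Q$ of labeled states, an initial state, and transition bounds $\check T\le\hat T$. After each finite path, an *adversary* chooses a next-state distribution between these bounds. A Markov Chain (MC) is *induced* by the IMC if its transition matrix lies between them. The *product* $\mathcal I\otimes\mathcal A$ is the IMC on $Q\times S$ in which the automaton reads the label of each state entered [1].

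**Fact 1** ([19]). The least and greatest probabilities of reaching a set in an IMC, over all adversaries, are attained by induced MCs. They can be computed in polynomial time.

**Fact 2** (Brascamp–Lieb [20], Holley–Stroock [21]). Let $\Omega$ be a convex body. Suppose that $\nabla^2H^0\succeq\kappa I$ with $\kappa>0$, and that $|H-H^0|\le1$ on $\Omega$. Then the probability measure on $\Omega$ with density proportional to $e^{-H}$ satisfies
$$\operatorname{Var}f\le(e^2/\kappa)\,\mathbb E|\nabla f|^2$$
for every Lipschitz $f$.

**Fact 3** ([22], [23]). Let $\Omega$ be a rational polytope with nonempty interior, and let $H^0$ be a convex function on $\Omega$ given by an evaluation routine. Randomized algorithms estimate $\int_\Omega e^{-H^0}$ within a factor $e^{\eta}$ with probability $3/4$, and sample the normalized density within total variation $\eta$. They take time polynomial in the description length of $\Omega$, in $\sup|H^0|$, and in $1/\eta$.

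## III. Problem Formulation

Let $D=\prod_{i=1}^n[a_i,b_i]$ have diameter $R$, and let $\mathcal F:D\to D$. We consider
$$x[k+1]=\mathcal F(x[k])+w[k].\tag{1}$$
Given the past, the components of $w[k]$ are independent standard Gaussians, each truncated so that $x[k+1]\in D$. Other variances are handled by rescaling the coordinates, so a small noise level corresponds to a large $R$. The assumptions below refer to the rescaled system.

Given $\mathcal F(x[k])=z$, the next state has density $p(z,y)=e^{-U(z,y)}$ on $D$, where
$$U(z,y)=\tfrac12|y|^2-z\cdot y+\psi(z),\qquad \psi(z)=\log\int_De^{z\cdot y-|y|^2/2}\,dy .$$
Its mean is $\nabla\psi(z)\in D$ and its covariance is $\nabla^2\psi(z)$. Since $\nabla_zU=\nabla\psi(z)-y$,
$$|U(z,y)-U(z',y)|\le R\,|z-z'|.\tag{2}$$

Fix constants $\lambda\in(0,1)$, $K\ge0$, $\Gamma\ge1$ and $\mu\ge2$.

**Assumption 1** (feedback). $\mathcal F(x)=G(x)+\varphi(Cx)$, where $C\in\mathbb R^{d\times n}$ has nonzero rows, $d\le n$, $\|C\|\le1$, and $\varphi:\mathbb R^d\to\mathbb R^n$ is $\Gamma$-Lipschitz. If $d=0$, then $\mathcal F=G$.

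**Assumption 2** (core). $G$ is twice continuously differentiable and, for all $x,y,y'\in D$,
$$\|\nabla G(x)\|\le\lambda,\qquad \sum_{i=1}^n(y_i-y_i')\,\nabla^2G_i(x)\preceq KI .$$

**Assumption 3** (margin). $\mathcal F(x)+[-\mu-1,\mu+1]^n\subseteq D$ for all $x\in D$.

We call $K$ the *curvature*. The constants $\lambda$, $K$ and $\Gamma$ are unchanged when all coordinates are rescaled by one factor, so they do not restrict how small the noise is. An affine core has $K=0$. If each $G_i$ is affine apart from a term $f_i(x_i)$, one may take $K=\max_i(b_i-a_i)\sup|f_i''|$, whatever the dimension. Define
$$\vartheta=\mu e^{-\mu^2/2},\qquad \kappa=(1-\lambda)^2-K-\vartheta\lambda^2.\tag{3}$$
If $K<(1-\lambda)^2$, then $\kappa>0$ for all sufficiently large $\mu$.

The domain is partitioned into $M$ convex polytopes with nonempty interiors, for example rectangles, and the labeling function $L$ is constant on each. Cell boundaries have probability zero and are ignored. For a property $\Psi$ given by a DRA $\mathcal A$, let $p_\Psi^{x_0}$ be the probability that $L(x[1])L(x[2])\ldots$ satisfies $\Psi$ when $x[0]=x_0$.

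**Problem:** *Given system (1), $\mathcal A$, $x_0\in D$ and $\varepsilon\in(0,1)$, compute $\check p$ and $\hat p$ with*
$$\check p\le p_\Psi^{x_0}\le\hat p\le(1+\varepsilon)\check p.\tag{4}$$

This decides a specification $\mathcal P_{\bowtie p_{sat}}[\Psi]$ at $x_0$ unless $p_\Psi^{x_0}$ is within a factor $1+\varepsilon$ of $p_{sat}$. We treat initial states one at a time, in place of listing the satisfying ones as in [1].

The *size* $N$ is an integer that bounds $n$, $M$, $|S|$, $R$, $1/\varepsilon$, and the number of bits describing $D$, $C$, the partition, $\mathcal A$ and $x_0$. The maps $G$ and $\varphi$ are given by routines that return $k$ digits in time $(Nk)^{O(1)}$. Implied constants may depend on $\lambda,K,\Gamma,\mu$, but not on $d$. Enlarging $N$, we assume that it exceeds any required constant.

An IMC is an *abstraction of (1) from $x_0$* if some adversary reproduces the law of $L(x[1])L(x[2])\ldots$. Its least and greatest satisfaction probabilities then enclose $p_\Psi^{x_0}$.

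**Subproblem 1:** *Without gridding $D$, construct an abstraction whose transition intervals have small relative width.*

**Subproblem 2:** *Bound the effect of these widths on the satisfaction probability over an unbounded horizon.*

**Subproblem 3:** *Determine whether the curvature condition and the running time can be improved.*

## IV. IMC Abstraction by Cell Histories

Throughout this section, Assumptions 1–3 hold and $\kappa>0$.

Tile $\mathbb R^d$ by cubes of side $N^{-5}$, and intersect their preimages under $C$ with the given cells. The intersections with nonempty interior are called *letters*. They are convex polytopes, and their number is
$$m\le MN^{7d}.$$
For each letter $c$, fix a rational point $x_c\in c$ of polynomial bit length and put $\mathcal F_c(x)=G(x)+\varphi(Cx_c)$. Then
$$|\mathcal F(x)-\mathcal F_c(x)|\le\Gamma\sqrt d\,N^{-5}\le N^{-3}\qquad(x\in c).\tag{5}$$

For a word $q=c_1\ldots c_\ell$ and $z\in D$, define the *path energy* on $c_1\times\cdots\times c_{\ell-1}\times D$ by
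$$H(x_1,\ldots,x_\ell)=U(z,x_1)+\sum_{k=1}^{\ell-1}U(\mathcal F(x_k),x_{k+1}).$$
Let $H^0$ be the same expression with $\mathcal F_{c_k}(x_k)$ in place of $\mathcal F(x_k)$. The probability that the first $\ell$ letters visited from $x$ form $q$ is
$$P_x(q)=\int_{c_1\times\cdots\times c_\ell}e^{-H},\qquad\text{with } z=\mathcal F(x).\tag{6}$$
Write $P_x(c\mid q)=P_x(qc)/P_x(q)$, where the empty word has probability 1.

**Lemma 1.** *If $\ell\le N^2$, then $|H-H^0|\le1$ and $\nabla^2H^0\succeq\kappa I$.*

Conditioned on any such word, however unlikely, the trajectory is therefore nearly log-concave. This forces it to forget its starting point, even when the unconditioned system is bistable.

**Lemma 2.** *Let $B=(e^2(1+\Gamma)/\kappa)^2$ and $\beta=B/(1+B)$. For every word $q$ of length $2\le\ell\le N^2$, every letter $c$ and all $x,x'\in D$,*
$$P_x(c\mid q)\le e^{\eta_\ell}P_{x'}(c\mid q),\qquad \eta_\ell=(1+B)R^2\beta^{(\ell-1)/2}.$$

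**Definition 1** (History IMC). A *history IMC* with memory $r$ and tolerance $\eta$ has as states the words of length at most $r$. The initial state is the empty word, and every other word carries the label of its last letter. Let $q\circ c$ be $qc$ shortened, if necessary, to its last $r$ letters. With $P=P_{x_0}(c\mid q)$, the bounds are rational numbers satisfying
$$e^{-2\eta}P\le\check T(q,q\circ c)\le e^{-\eta}P,\qquad \min\{1,e^{\eta}P\}\le\hat T(q,q\circ c)\le\min\{1,e^{2\eta}P\}.$$
All other bounds are zero. In particular, $\hat T\le e^{4\eta}\check T$.

**Theorem 1.** *Under Assumptions 1–3 with $\kappa>0$, let $2\le r<N^2$ and $\eta_r\le\eta\le1$. A history IMC with these parameters has the following properties.*

1. *Given any history of letters of (1) from $x_0$, the probability of each next letter lies in the corresponding interval. Hence the IMC is an abstraction from $x_0$.*
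2. *It has at most $(2m)^r$ states, and $\check T(q,q\circ c)\ge\gamma$ for some $\gamma=\exp(-N^{O(1)})$ independent of $r$ and $\eta$.*
3. *It can be computed with failure probability $p_{fail}\le1/2$ in time $(N(2m)^r/\eta)^{O(1)}\log(1/p_{fail})$.*

## V. Verification of IMCs

### A. Width of the Satisfiability Bounds

Increasing the memory narrows the intervals exponentially, but may increase the number of states faster still. A perturbation bound proportional to the number of states is then of no use. Nor is a bound proportional to the expected time needed to decide the property, which can be exponential in $N$. The next theorem avoids both factors.

**Theorem 2.** *Consider an IMC on $Q\times S$ with $\hat T\le(1+\alpha)\check T$, and two disjoint sets $W^+,W^-$ that no transition leaves. Suppose there are numbers $\Theta,\Lambda\ge1$ and an integer $\tau\ge1$ such that every induced MC satisfies the following.*

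- *(a) From every state, $W^+\cup W^-$ is reached in expected time at most $\Theta$. From the initial state, $W^+$ is reached with probability at least $1/\Theta$.*
- *(b) There is a probability distribution $\pi$ on $Q$ such that, from every state, the law of the $Q$-component after $\tau$ steps is at most $\Lambda\pi$.*

*Then the greatest probability of reaching $W^+$ from the initial state is at most $e^{\alpha\chi}$ times the least, where*
$$\chi=48\,\tau\Lambda|S|^2\log(1+\Theta^2).$$

The proof follows the probability of eventually reaching $W^+$, which is a martingale along the run. Its expected total variation controls the sensitivity to the transition probabilities. Condition (b) prevents it from lingering between a small number of fixed levels, and this limits its variation.

### B. Verification Algorithm

Condition (b) does not require mixing. It follows from the small number of feedback channels.

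**Lemma 3.** *Under Assumptions 1 and 2, there are $r_0=O(\log N)$, $\Lambda_0\le eN^{O(d)}$ and a probability measure $\pi_0$ on $D$ such that, from every initial state, the law of $x[r_0]$ is at most $\Lambda_0\pi_0$.*

**Algorithm 1.**

1. Form the letters of Section IV.
2. Set $\eta=N^{-c_*(d+1)}$, for a sufficiently large constant $c_*$. Let $r\ge2$ be the least integer with $\eta_r\le\eta$.
3. Compute a history IMC $\mathcal I$ with memory $r$ and tolerance $\eta$.
4. Form the graph on $S$ with edges $s\to\delta(s,L(c))$ for all letters $c$. Let $S^+$ and $S^-$ be the unions of its accepting and non-accepting bottom strongly connected components.
5. Return the least and greatest probabilities $\check p,\hat p$ of reaching $Q\times S^+$ in $\mathcal I\otimes\mathcal A$.

A component is *accepting* if a run that visits exactly its states infinitely often is accepting. We can now state the main result.

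**Theorem 3.** *Fix $\lambda,K,\Gamma,\mu$ with $\kappa>0$ in (3), and let (1) satisfy Assumptions 1–3. With probability at least $1-p_{fail}$, Algorithm 1 constructs an abstraction from $x_0$ and returns bounds satisfying (4). Its running time is*
$$N^{O((d+1)(\log 2M+d\log N))}\,\log(1/p_{fail}).$$
*For constant $p_{fail}$, this is $N^{O(\log N)}$ when $d$ is fixed, and polynomial in $N$ when $d=0$ and $M$ is fixed.*

*Proof.* We have $r=O((d+1)\log N)$ and $d\le N$. Thus $\tau:=r_0+r<N^2$, and Theorem 1 applies. Assume that its computation succeeds.

Under every adversary, every letter has conditional probability at least $\gamma$ at every step. The run of $\mathcal A$ therefore almost surely enters a bottom component and visits all its states infinitely often. So $\Psi$ holds, up to a null event, exactly when $W^+=Q\times S^+$ is reached. By Theorem 1, $\check p\le p_\Psi^{x_0}\le\hat p$.

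If $S^+$ is unreachable from $s_0$, all three numbers are zero. Otherwise we apply Theorem 2 with $W^-=Q\times S^-$ and $\alpha=e^{4\eta}-1$. Shortest paths in the graph on $S$ have fewer than $|S|$ edges, so (a) holds with $\Theta=|S|\gamma^{-|S|}$.

For (b), start an induced product MC at $\langle q,s\rangle$. Compare it with system (1), started at $x_0$ and conditioned on its first letters being $q$. Both processes choose each subsequent letter with a probability in the same interval. Every sequence of $\tau$ letters is thus at most $e^{4\eta\tau}\le e$ times as likely in the MC as in the system.

After $\tau$ steps, the $Q$-component consists of the $r$ letters that follow the first $r_0$ steps. Let $\pi$ be the law of the first $r$ letters of (1) started from $\pi_0$. Lemma 3 and the Markov property give (b) with $\Lambda=e\Lambda_0$.

Since $\tau<N^2$ and $\log\Theta\le N^{O(1)}$, we get $\chi\le N^{O(d+1)}$, with an implied constant independent of $c_*$. For large $c_*$ we have $\alpha\chi\le\varepsilon/2$, and so $\hat p\le e^{\varepsilon/2}\check p\le(1+\varepsilon)\check p$.

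The running time follows from Theorem 1, Fact 1 and $m\le MN^{7d}$. ∎

The IMC depends on $\Psi$ only through $N$. One abstraction therefore achieves (4) simultaneously for all DRAs with at most $N$ states.

## VI. Limits of Abstraction Refinement

The following bounds apply to all algorithms, and hence to every refinement strategy. The *gap problem* is to decide whether $p_\Psi^{x_0}\ge2/3$ or $p_\Psi^{x_0}\le1/3$, given that one of these holds. Bounds satisfying (4) with $\varepsilon=1/2$ solve it.

**Theorem 4.** *Fix $\lambda\in(0,1)$, $K>(1-\lambda)^2$ and $\mu\ge2$. The gap problem is NP-hard for systems satisfying Assumptions 1–3, with $N$ polynomial in the input length. This holds even when $d=0$, $\mathcal F$ is a monotone quadratic map, and the partition consists of four rectangles.*

Theorems 3 and 4 locate the worst-case threshold at $K=(1-\lambda)^2$. Below it, a sufficiently large constant margin gives a quasi-polynomial algorithm for every fixed $d$. Above it, the problem is NP-hard for every margin. We make no claim about the case of equality.

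The *randomized Exponential Time Hypothesis* (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $k$ variables in time $O(2^{ck})$.

**Theorem 5.** *Under the randomized ETH, no bounded-error algorithm solves the gap problem in time $N^{o(\log N)}$. This holds for every fixed margin, even for rectangular partitions and the monotone linear map $\mathcal F(u,y)=(u/2,0)$ on $\mathbb R^{n-1}\times\mathbb R$.*

These systems have $d=0$, $K=0$ and $\lambda=1/2$, so $\kappa>0$. For fixed $d$, the bound $N^{O(\log N)}$ of Theorem 3 is therefore optimal under the randomized ETH, up to the constant in the exponent.

## VII. Case Study

We consider an $n$-compartment analogue of the switch in [1]. Let $A$ be any doubly stochastic matrix, let $\bar x$ be the average of the coordinates of $x$, and put
$$\mathcal F(x)=\tfrac12Ax+f(\bar x)\mathbf 1,\qquad f(s)=\frac32\cdot\frac{\max(s,0)^2}{1+\max(s,0)^2}.$$
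The domain is $D=[-1,4]^n$, and the Gaussian disturbance has standard deviation $\sigma\le1/6$ before truncation. The map is monotone, with stable equilibria at $0$ and $\frac{3+\sqrt5}{2}\mathbf 1$.

We have $\|A\|=1$, $|f'|\le1$ and $\mathcal F(D)\subseteq[-\frac12,\frac72]^n$. Take $C=\mathbf 1^T/\lceil\sqrt n\rceil$ and rescale by $1/\sigma$. Assumptions 1–3 then hold with $d=1$, $\lambda=1/2$, $K=0$, $\Gamma=2$ and $\mu=2$, and $\kappa>0$. None of these constants depends on $n$, $A$ or $\sigma$.

Let $\mathit{On}=[2,4]^n$ and $\mathit{Low}=[-1,-\frac12]^n$. A partition into $2n+2$ rectangles respects these labels. Consider
$$\Psi=\neg\mathit{Low}\ \mathsf U\ (\mathit{On}\wedge\bigcirc\mathit{On}),\qquad x_0=0.$$

If $|\bar x|\le0.2$, the average of $\mathcal F(x)$ lies in $[-0.1,0.158]$. The disturbances are independent and sub-Gaussian with variance proxy $\sigma^2$, and their means are below $0.001$ in absolute value. The band $|\bar x|\le0.2$ is therefore left with probability at most $2e^{-n/(1250\sigma^2)}$ per step.

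Both labeled sets lie outside this band, so simulation needs exponentially many steps in $n/\sigma^2$ to see a single outcome. A grid that cuts every axis has at least $2^n$ cells. Algorithm 1 runs in time quasi-polynomial in $n$, $1/\sigma$ and $1/\varepsilon$, for rational data of polynomial length. The constant in its exponent is large, and this comparison is asymptotic.

## VIII. Conclusion

For truncated Gaussian systems with a contracting core, a fixed number of feedback channels and a sufficient margin, curvature below $(1-\lambda)^2$ permits randomized ω-regular verification in quasi-polynomial time. Above that threshold the problem is NP-hard even for monotone systems. Below it, the exponent $\log N$ is optimal under the randomized ETH.

Our proofs use a disturbance that can reach the whole domain. They do not cover the narrowly supported disturbances and boundary saturation of the case study in [1]. Deterministic algorithms with a comparable running time also remain open.

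## Appendix A. Proofs of Section IV

### A. Proof of Lemma 1

By (2) and (5), $|H-H^0|\le\ell RN^{-3}\le1$.

Let $\phi$ be the standard normal density. Its restriction to $[-a,b]$, with $a,b\ge\mu\ge2$, has mass $Z\ge0.95$. The normalized restriction has variance
$$1-\frac{a\phi(a)+b\phi(b)}{Z}-\Big(\frac{\phi(a)-\phi(b)}{Z}\Big)^2\ \ge\ 1-\frac{2\mu\phi(\mu)}{0.95}-\frac{\phi(\mu)^2}{0.95^2}\ \ge\ 1-\vartheta .$$
For $x\in c$, Assumption 3 and (5) give $\mathcal F_c(x)+[-\mu,\mu]^n\subseteq D$. Hence $\nabla^2\psi(\mathcal F_c(x))\succeq(1-\vartheta)I$.

Write $J=\nabla G(x)$ and $y'=\nabla\psi(\mathcal F_c(x))\in D$. The second derivative of $(x,y)\mapsto U(\mathcal F_c(x),y)$ in the direction $(u,v)$ is
$$|v|^2-2v\cdot Ju+(Ju)^T\nabla^2\psi\,(Ju)-\sum_i(y_i-y_i')\,u^T\nabla^2G_i(x)u .$$
Use $2v\cdot Ju\le\lambda|v|^2+|Ju|^2/\lambda$ and Assumption 2. The expression is at least
$$(1-\lambda)|v|^2-(\lambda^{-1}-1+\vartheta)\lambda^2|u|^2-K|u|^2=(1-\lambda)|v|^2-(1-\lambda-\kappa)|u|^2 .$$
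The second derivative of $H^0$ in the direction $(u_1,\ldots,u_\ell)$ is therefore at least
$$|u_1|^2+\sum_{k=1}^{\ell-1}\Big((1-\lambda)|u_{k+1}|^2-(1-\lambda-\kappa)|u_k|^2\Big)\ \ge\ \kappa\sum_{k=1}^{\ell}|u_k|^2,$$
because $\kappa\le1-\lambda$. ∎

### B. Proof of Lemma 2

Fix $z\in D$ and a unit vector $u$. For $2\le k\le\ell$ and $y\in D$, let $\nu_k^y$ be the probability measure on $c_1\times\cdots\times c_{k-1}$ with density proportional to $e^{-H(x_1,\ldots,x_{k-1},y)}$, where $H$ is the energy of the first $k$ letters. Denote its coordinates by $X_1,\ldots,X_{k-1}$. By Lemma 1, each $\nu_k^y$ satisfies the inequality of Fact 2 with constant $\Pi=e^2/\kappa$.

Put $f_1(y)=u\cdot y$ and $f_k(y)=\mathbb E_{\nu_k^y}[u\cdot X_1]$. The measure $\nu_k^y$ depends on $y$ only through the factor $e^{y\cdot\mathcal F(x_{k-1})}$ and its normalization. Differentiating, and then conditioning on $X_{k-1}$, gives
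$$\nabla f_k(y)=\operatorname{Cov}_{\nu_k^y}\big(u\cdot X_1,\mathcal F(X_{k-1})\big)=\operatorname{Cov}_{\nu_k^y}\big(f_{k-1}(X_{k-1}),\mathcal F(X_{k-1})\big).$$
The map $\mathcal F$ is $(1+\Gamma)$-Lipschitz. By Fact 2, its projection on any unit vector has variance at most $\Pi(1+\Gamma)^2=B/\Pi$. By Cauchy–Schwarz,
$$|\nabla f_k(y)|^2\le\frac B\Pi\operatorname{Var}_{\nu_k^y}f_{k-1}(X_{k-1}).\tag{7}$$

Now fix $y$ and work under $\nu_\ell^y$. For $2\le k<\ell$, the conditional law of $(X_1,\ldots,X_{k-1})$ given $X_k,\ldots,X_{\ell-1}$ is $\nu_k^{X_k}$. Thus
$$Y_k:=f_k(X_k)=\mathbb E[u\cdot X_1\mid X_k,\ldots,X_{\ell-1}]\qquad(1\le k<\ell).$$
Put $s_k=\operatorname{Var}Y_k$. Then $\operatorname{Cov}(Y_j,Y_k)=s_k\ge0$ for $j\le k$. Averaging (7) and using the law of total variance gives
$$\mathbb E|\nabla f_k(X_k)|^2\le\frac B\Pi(s_{k-1}-s_k).$$
Apply Fact 2 to the function $\sum_{j<k<\ell}f_k(x_k)$. The resulting sum telescopes:
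$$\sum_{j<k<\ell}s_k\le\operatorname{Var}\sum_{j<k<\ell}Y_k\le\Pi\sum_{j<k<\ell}\mathbb E|\nabla f_k(X_k)|^2\le Bs_j .$$
The tails $t_j=\sum_{j\le k<\ell}s_k$ therefore satisfy $t_{j+1}\le\beta t_j$ and $t_1\le(1+B)s_1\le(1+B)\Pi$. Hence $s_{\ell-1}\le(1+B)\Pi\beta^{\ell-2}$, and (7) with $k=\ell$ yields
$$|\nabla f_\ell(y)|\le(1+B)\beta^{(\ell-1)/2}.\tag{8}$$

Let $p_q(z,y)$ be the integral of $e^{-H}$ over $x_1,\ldots,x_{\ell-1}$, with $x_\ell=y$. Then
$$u\cdot\nabla_z\log p_q(z,y)=f_\ell(y)-u\cdot\nabla\psi(z).$$
Bound (8) holds for all $u$, $z$ and $y$. Integrating it along segments in $D$ gives
$$p_q(z,y)\,p_q(z',y')\le e^{\eta_\ell}\,p_q(z,y')\,p_q(z',y).$$
Take $z=\mathcal F(x)$ and $z'=\mathcal F(x')$, and integrate over $y'\in c_\ell$. The conditional density of $x[\ell]$ given $q$, started from $x$, is then at most $e^{\eta_\ell}$ times the one started from $x'$. Integrating the probability of moving to $c$ against these densities proves the lemma. ∎

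### C. Proof of Theorem 1

For a history $q$ of length at most $r$, the next-letter probability is exactly $P_{x_0}(c\mid q)$. For a longer history whose last $r$ letters form $q$, condition on the state just before these letters. By the Markov property, the next-letter probability is an average of the numbers $P_x(c\mid q)$. Lemma 2 proves item 1.

There are at most $(r+1)m^r\le(2m)^r$ words. Each letter is a full-dimensional rational polytope of description length $N^{O(1)}$. It contains a full-dimensional simplex whose vertices have polynomial bit length, so its volume is at least $\exp(-N^{O(1)})$. Moreover, $p(z,y)\ge e^{-R^2/2}/\operatorname{vol}D$ for $z,y\in D$. This proves item 2.

For item 3, it suffices to estimate $P_{x_0}(q)$ within a factor $e^{\eta/10}$ for every word of length at most $r+1\le N^2$. By (6),
$$P_{x_0}(q)=\Big(\int e^{-H^0}\Big)\,\mathbb E_0\big[e^{H^0-H}\big],$$
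where the integral is over $c_1\times\cdots\times c_\ell$ and $\mathbb E_0$ refers to the density proportional to $e^{-H^0}$ there.

By Lemma 1, $H^0$ is convex. Also $|H^0|\le N^{O(1)}$, since $U(z,y)=\frac12|y-z|^2+O(n)$ whenever $z+[-\mu,\mu]^n\subseteq D$. Fact 3 estimates the first factor. The second is the mean of a variable in $[1/e,e]$, so $O(\eta^{-2})$ samples from Fact 3 estimate it. Taking medians of independent repetitions, and a union bound over the words, gives the stated failure probability. ∎

## Appendix B. Proofs of Section V

### A. Proof of Theorem 2

Fix an induced MC. Let $v(q,s)$ be the probability of reaching $W^+$ from $\langle q,s\rangle$. Let $v_k$ be its value at time $k$ along the run from the initial state, and put $\Delta_k=v_{k+1}-v_k$.

The sequence $v_k$ is a martingale. From the time $k_*$ at which $W^+\cup W^-$ is reached, it is constantly 0 or 1. Hence
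$$V:=\mathbb E\sum_{k\ge0}|\Delta_k|\le\Theta<\infty.$$
We first show that
$$V\le\chi v_0.\tag{9}$$

*Step 1: the levels.* Let $J=\lceil2\Lambda|S|\rceil$. For each $s\in S$ and $1\le j\le J$, take the least number $a$ with $\pi\{q:v(q,s)\le a\}\ge j/J$. Let $\mathsf A\subseteq[0,1]$ be the set of these numbers, so that $|\mathsf A|\le3\Lambda|S|^2$. Write $\rho(t)$ for the distance from $t$ to $\mathsf A$.

An open interval $I$ disjoint from $\mathsf A$ satisfies $\pi\{q:v(q,s)\in I\}\le1/J$ for each $s$. By (b) and a union bound over $s$, the conditional probability that $v_{k+\tau}\in I$, given the run up to time $k$, is at most $\Lambda|S|/J\le1/2$.

Take $I=(v_k-\rho(v_k),v_k+\rho(v_k))$. This gives $\mathbb E\rho(v_k)\le2\,\mathbb E|v_{k+\tau}-v_k|$. Summing over $k$,
$$\mathbb E\sum_{k\ge0}\rho(v_k)\le2\tau V.\tag{10}$$

*Step 2: a convex potential.* Put $\xi=v_0/\Theta\in[\Theta^{-2},1]$. Define $\Phi$ on $[0,1]$ by $\Phi(0)=\Phi'(0)=0$ and
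$$\Phi''(t)=\sum_{a\in\mathsf A}\frac1{|t-a|+\xi}.$$
Then $\Phi\ge0$, and
$$2\Phi(1)\le2\Phi'(1)\le4|\mathsf A|\log(1+1/\xi)\le b:=12\Lambda|S|^2\log(1+\Theta^2).$$
Between $v_k$ and $v_{k+1}$ we have $\Phi''\ge1/(\rho(v_k)+|\Delta_k|+\xi)$. Apply Taylor's formula and sum over $k$. The linear terms have mean zero, so
$$\mathbb E\sum_{k<k_*}\frac{\Delta_k^2}{\rho(v_k)+|\Delta_k|+\xi}\le2\,\mathbb E\,\Phi(v_{k_*})=2v_0\Phi(1)\le bv_0 .$$
By Cauchy–Schwarz, (10) and $\xi\,\mathbb Ek_*\le v_0$,
$$V^2\le bv_0\big((2\tau+1)V+v_0\big).$$
If $V\ge v_0$, this gives $V\le(2\tau+2)bv_0\le\chi v_0$. If $V<v_0$, then (9) holds because $\chi\ge1$.

*Step 3: interpolation.* By Fact 1, the extreme probabilities are attained by induced matrices $T_0$ and $T_1$. For $\theta\in[0,1]$, the matrix $T_\theta=(1-\theta)T_0+\theta T_1$ is induced as well, and
$$|T_1-T_0|\le\hat T-\check T\le\alpha T_\theta$$
entrywise.

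Let $v^\theta$ be its reachability function. Outside $W^+\cup W^-$, it solves the linear system $v^\theta=T_\theta v^\theta$, which is nonsingular by (a). Let $i_0,i_1,\ldots$ be the run under $T_\theta$. Differentiate the system and use that the rows of $T_1-T_0$ sum to zero:
$$\frac{d}{d\theta}v^\theta(i_0)=\mathbb E\sum_{k<k_*}\sum_j(T_1-T_0)(i_k,j)\,\big(v^\theta(j)-v^\theta(i_k)\big).$$
By (9) for $T_\theta$, the absolute value is at most $\alpha V\le\alpha\chi\,v^\theta(i_0)$. Integrating the derivative of $\log v^\theta(i_0)$ proves the theorem. ∎

### B. Proof of Lemma 3

For $\xi\in(0,1)^n$, let $Y_i(z,\xi)$ be the $\xi_i$-quantile of the $i$-th marginal of $p(z,\cdot)$. It depends on $z$ only through $z_i$, and it is nondecreasing in $z_i$ because the marginals have a monotone likelihood ratio. Also, $Y_i-z_i$ is a quantile of the standard Gaussian restricted to $[a_i-z_i,b_i-z_i]$, so it is nonincreasing in $z_i$. Thus $Y(\cdot,\xi)$ is 1-Lipschitz.

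System (1) has the law obtained by composing the maps $f_\xi(x)=Y(\mathcal F(x),\xi)$ for independent uniform $\xi$. Each satisfies
$$|f_\xi(x)-f_\xi(x')|\le\lambda|x-x'|+\Gamma|C(x-x')|.$$

Let $E\subseteq D$ have diameter at most $t$. Then $CE$ lies in a ball of radius $t$ in $\mathbb R^d$. By the usual volume bound, it is covered by at most $c_0^d$ sets of diameter $(1-\lambda)t/(2\Gamma)$, where $c_0=1+8\Gamma/(1-\lambda)$. Consequently, $f_\xi(E)$ is a union of at most $c_0^d$ sets of diameter at most $(1+\lambda)t/2$.

Choose $j=O(\log N)$ with $R((1+\lambda)/2)^j\le1/(R(1+\Gamma))$, and let $f$ be the composition of $j$ random maps. For every realization, $f(D)$ is a union of at most $c_0^{dj}$ sets of diameter at most $1/(R(1+\Gamma))$. By (2), $p(\mathcal F(\cdot),y)$ varies by at most a factor $e$ on each of them. Therefore
$$\int_D\sup_{x\in D}p\big(\mathcal F(f(x)),y\big)\,dy\le e\,c_0^{dj}.$$
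The supremum is measurable, since by continuity it may be taken over a countable dense set. Its expectation dominates the density of $x[j+1]$ from every initial state. Let $\Lambda_0$ be the integral of this expectation, let $\pi_0$ be its normalization, and take $r_0=j+1$. ∎

## Appendix C. Proofs of Section VI

In both reductions, the automaton repeats a trial until one trial ends in permanent acceptance or rejection. This happens almost surely, because the transition density is bounded below. Suppose that, from every possible starting state of a trial, acceptance is at least twice as likely as rejection. Then $p_\Psi^{x_0}\ge2/3$. In the reverse situation, $p_\Psi^{x_0}\le1/3$. We take $x_0=0$ and assume that the size parameter $g$ is large.

### A. Proof of Theorem 4

We reduce from the NP-hard problem [24] of deciding whether the maximum cut size $k^*$ of a simple graph on $g$ vertices is at least $k_0$, where $1\le k_0\le g^2$. The graph's Laplacian satisfies $0\preceq\mathcal L\preceq gI$.

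*The system.* Choose rational constants $\lambda_0\in(0,\lambda)$ and $\zeta\in(0,1)$ with $(1-\lambda_0)^2+\zeta<K$. Put
$$W=(1-\lambda_0)^2I+\frac\zeta g\mathcal L,\qquad \rho=\ell=g^3,\qquad h=g^9,\qquad l(u)=2g\rho\sum_iu_i .$$
The state $(u,y_1,y_2,y_3)$ lies in
$$D=[-\rho,\rho]^g\times[-\rho,h]\times[-h,\rho]\times[-\rho,2h],$$
and the update map is
$$\mathcal F=\Big(\lambda_0u,\ \frac{\frac12u^TWu+l(u)}h,\ \frac{l(u)}h,\ 0\Big).$$

This map is monotone, because $|(Wu)_i|\le2g\rho$. Its two middle components and their gradients are $O(1/g)$ on $D$. Hence $\|\nabla\mathcal F\|\le\lambda$, and the curvature is at most $(1+\rho/h)\|W\|<K$. The margin is of order $g^3$. So Assumption 3 holds, and truncation changes the Gaussian density on $D$ by a factor $1+o(1)$.

*The specification.* Compute a rational $\theta>0$ with
$$\tfrac12\theta^2=(h-1)^2-2\zeta g^5(k_0-\tfrac12)+O(1).$$
Then $\theta=(\sqrt2+o(1))h$. Define the rectangles
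$$\mathit{Rej}=\{y_3\ge\theta\},\qquad \mathit{Acc}=\{y_3\le\theta,\ y_1\ge h-1,\ y_2\le-h+1\}.$$
Two more rectangles cover the rest of $D$. A trial reads $\ell$ labels. It accepts if all are $\mathit{Acc}$ and rejects if all are $\mathit{Rej}$. The automaton has $O(\ell)$ states, and $N=g^{O(1)}$.

*Rejection.* Gaussian tail estimates give, from every state,
$$\log\Pr(\text{reject})=-\tfrac12\ell\theta^2+O(\ell\log h)=-\ell(h-1)^2+2\zeta g^8(k_0-\tfrac12)+O(g^4).\tag{11}$$

*Acceptance.* Centering a standard Gaussian at $z$ multiplies its density at $y$ by $e^{yz-z^2/2}$. Apply this at $y_1=h+O(1)$ and $y_2=-h+O(1)$. The terms $l(u)$ cancel, so the next state lies in $\mathit{Acc}$ with probability
$$\exp\big(-(h-1)^2+\tfrac12u^TWu+O(\log h)\big),$$
independently of the next value of $u$. From a state with first component $u_0$, it follows that
$$\Pr(\text{accept})=e^{-\ell(h-1)^2+O(\ell g)}\int e^{E}\,du_1\cdots du_\ell,$$
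where each $u_k$ ranges over $[-\rho,\rho]^g$ and
$$E=\frac12\sum_{k=0}^{\ell-1}\big(u_k^TWu_k-|u_{k+1}-\lambda_0u_k|^2\big).$$
The identity
$$|u'-\lambda_0u|^2=(1-\lambda_0)^2|u|^2+(1-\lambda_0)(|u'|^2-|u|^2)+\lambda_0|u'-u|^2$$
turns this into
$$E=\frac{\zeta}{2g}\sum_{k=0}^{\ell-1}u_k^T\mathcal Lu_k-\frac{\lambda_0}2\sum_{k=0}^{\ell-1}|u_{k+1}-u_k|^2+O(g\rho^2).$$

The convex function $u^T\mathcal Lu$ attains its maximum on the cube at a corner, and this maximum is $4\rho^2k^*$. Hence $E\le2\zeta g^8k^*+O(g^7)$ everywhere. The domain of integration has volume $e^{O(g^4\log g)}$.

Conversely, restrict $u_1,\ldots,u_\ell$ to the unit cube at a maximizing corner. On this set of volume 1,
$$E\ge2\zeta g^8k^*-O(g\rho^2+\ell g\rho)=2\zeta g^8k^*-O(g^7).$$
Together with (11), these bounds give, uniformly in the starting state,
$$\log\frac{\Pr(\text{accept})}{\Pr(\text{reject})}=2\zeta g^8\big(k^*-k_0+\tfrac12\big)+O(g^7).$$
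For large $g$, the ratio exceeds 2 if $k^*\ge k_0$ and is below $1/2$ otherwise. ∎

### B. Proof of Theorem 5

By sparsification [25], the randomized ETH rules out deciding 3-SAT instances with $g^2$ clauses in time $2^{o(g^2)}$. As is usual for quasi-polynomial lower bounds (compare [26]), we split the instance into blocks. Form $g$ groups of $g$ clauses. Each group has at most $8^g$ satisfying assignments to its own variables, and we may assume it has at least one. Write truth values as signs $\pm1$.

*The instance.* Let $u$ have one coordinate for each of the at most $3g^2$ variables that occur. Put $\rho=2^{10g}$, $D=[-4g\rho,4g\rho]^n$ and $\mathcal F(u,y)=(u/2,0)$. Any fixed margin holds for large $g$.

Let $s_k=\sum_{i=0}^{k-1}4^{-i}\in[1,4/3]$, and let $j(i)$ be the first group containing variable $i$. Define
$$E_0=\sum_i\frac{4^{-j(i)}\rho^2}{2s_{j(i)}},\qquad \Delta=4^{-g}\rho^2,\qquad \theta=\big\lfloor\sqrt{2E_0+\Delta}\big\rfloor .$$
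Then $g8^g+1<\theta\le2g\rho$. We mark the following rectangles.

- The rectangle labeled *start* has $y\in[0,1]$ and $|u_i|\le1$ for all $i$.
- For each group $j$ and each satisfying assignment $\sigma$ of it, a rectangle labeled $j$ has $|u_i-\sigma_i2^{-j}\rho|\le1$ for the variables of that group. Its $y$-range is an interval $[k,k+1]$, with an integer $1\le k\le g8^g$ used by no other rectangle.
- The rectangle labeled *reject* has $y\in[\theta,\theta+1]$.

Each marked rectangle lies in its own slab in $y$, and at most $2n$ further rectangles fill that slab. We obtain a rectangular partition with $2^{O(g)}$ cells.

The automaton waits for *start* and then reads $g$ labels as one trial. It accepts if they are $1,\ldots,g$ and rejects if the first is *reject*. Otherwise it resumes waiting. The instance has $N=2^{O(g)}$ and is built in time $2^{O(g)}$.

*Trial probabilities.* Fix a starting state in *start* and one rectangle for each label $1,\ldots,g$. The energy $\frac12\sum_k|x_{k+1}-\mathcal F(x_k)|^2$ depends on $O(g^3)$ real variables, and its partial derivatives on $D$ are $O(g\rho)$. All sides of the chosen rectangles have length at least 1. The log-probability of visiting them in order is therefore minus the least energy, up to $O(g^4\rho)$.

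Within the same error, we may discard the energy of $y$, start from $u=0$, and replace each constraint on $u_i$ by the equality $u_i=\sigma_i2^{-j}\rho$.

The minimization now separates over the variables. The least energy needed to move one coordinate from $a$ to $b$ in $k$ steps is $(b-2^{-k}a)^2/(2s_k)$. For the values at hand, the minimizing paths stay in $[-2\rho,2\rho]$, and hence in the domain.

The first constraints on the variables cost $E_0$ in total, whatever their signs. Two consecutive constraints on one variable cost nothing if their signs agree, and at least $\Delta$ if they differ. There are at most $8^{g^2}$ sequences of rectangles. Consequently,
$$\log\Pr(\text{accept})\ \begin{cases}\ \ge-E_0-O(g^4\rho)&\text{if the formula is satisfiable},\\[2pt] \ \le-E_0-\Delta+O(g^4\rho)&\text{otherwise}.\end{cases}$$
On the other hand,
$$\log\Pr(\text{reject})=-\tfrac12\theta^2+O(g\rho)=-E_0-\tfrac12\Delta+O(g\rho).$$
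Since $\Delta=2^{8g}\rho$ dominates the error terms, the gap problem decides satisfiability. A running time $N^{o(\log N)}=2^{o(g^2)}$ would contradict the randomized ETH. ∎
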